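# A sharp condition on the proximal parameters for identifying degenerate indices in sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamashita, Dan and Fukushima showed that the proximal point algorithm (PPA) with parameters $c_k=\alpha^k$ identifies the degenerate indices of a monotone complementarity problem under Lipschitz and error bound conditions. They deduced a finite method for the monotone linear complementarity problem (LCP). We determine what remains true for sufficient matrices. For every $\alpha\in(0,1)$ we construct a sufficient LCP in six variables, with a unique and nondegenerate solution, on which the PPA diverges from a ball of initial points and never finds the index sets. More generally, let parameters $c_k\to0$ in $(0,1]$ and subproblem tolerances $o(c_k)$ in $[0,1]$ be prescribed. We prove that convergence, identification by the square root of the residual, and finite termination hold for all solvable sufficient LCPs if and only if $\liminf_k c_k\sum_{j<k}1/c_j=0$. Thus $1/k!$ is admissible, but no geometric sequence is. We also give an LCP with a $P_0$ matrix on which the exact PPA converges, yet the same test misses a degenerate index for every choice of parameters in $(0,1]$.

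## 1 Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with $x\ge0$, $F(x)\ge0$ and $x^TF(x)=0$. We abbreviate these conditions as
$$0\le x\perp F(x)\ge0,$$
and write $X$ for the solution set. For $F(x)=Mx+q$ this is the linear complementarity problem (LCP). A solution $\bar x$ splits the indices into
$$P(\bar x)=\{i\mid \bar x_i>0\},\quad N(\bar x)=\{i\mid F_i(\bar x)>0\},\quad C(\bar x)=\{i\mid \bar x_i=F_i(\bar x)=0\},$$
and the members of $C(\bar x)$ are called degenerate. From an iterate $x^k$ and a threshold $\sigma_k$, these sets are estimated by
$$\begin{aligned}
P^k&=\{i\mid x_i^k>\sigma_k,\ F_i(x^k)\le\sigma_k\},\\
N^k&=\{i\mid x_i^k\le\sigma_k,\ F_i(x^k)>\sigma_k\},\\
C^k&=\{i\mid x_i^k\le\sigma_k,\ F_i(x^k)\le\sigma_k\}.
\end{aligned}\tag{1.1}$$

Let $H_F(x)=\min\{x,F(x)\}$ be the natural residual. The technique of Facchinei, Fischer and Kanzow [6] leads to the threshold
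$$\sigma_k=\sqrt{\|H_F(x^k)\|},\tag{1.2}$$
which works near an isolated solution at which an error bound holds. Yamashita, Dan and Fukushima [13] dispensed with isolatedness for monotone $F$. They generate $\{x^k\}$ by the proximal point algorithm (PPA) of [14], with parameters $c_k=\alpha^k$, and use
$$\sigma_k=\sqrt{\|H_F(x^k)\|/c_k}.\tag{1.3}$$
They compare their technique with that of Stoer, Wechs and Mizuno [11], which is confined to LCP but is set in the larger class of sufficient matrices. This raises the question of whether the results of [13] extend to that class.

Several results on the PPA do not need monotonicity. Yamashita, Imai and Fukushima [15] treat $P_0$ functions with a bounded solution set, under conditions that tie the parameters to the iterates. Pennanen [9] proves local convergence under a hypomonotonicity condition on the inverse operator. Evens, Pas, Latafat and Patrinos [5] assume a weak Minty condition. The recent identification bounds of Díaz, Izquierdo Lehmann, Lu and Yang [4] allow degeneracy but concern convex problems. To our knowledge, the parameter sequences that work for all sufficient LCPs have not been determined.

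In this paper we show that, among sequences tending to zero, they are exactly those with
$$\liminf_{k\to\infty}c_kt_k=0,\qquad\text{where } t_k:=1+\sum_{j<k}\frac1{c_j}.\tag{1.4}$$
In words, the step length $1/c_k$ must at times exceed the sum of all earlier step lengths by an arbitrarily large factor. No geometric sequence does so. Hence the identification and finite termination theorems of [13] fail for sufficient matrices, however small $\alpha$ is. They are restored by the choice $c_k=1/k!$ with tolerances $o(c_k)$.

Section 2 collects definitions and basic facts. Section 3 constructs the examples that make (1.4) necessary. Section 4 proves that (1.4) is sufficient and gives a related result for nonlinear problems. Section 5 shows that for $P_0$ matrices identification may fail even when the iterates converge. Section 6 applies the results to the hybrid algorithm of [13].

## 2 Preliminaries

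We write $[t]_+=\max\{t,0\}$ and denote the vector of ones by $\mathbf 1$.

**Definition 2.1** *Let $\kappa\ge0$. A mapping $F$ is of class $P_*(\kappa)$ if, for all $x,y\in\Re^n$, the products $\pi_i=(x_i-y_i)(F_i(x)-F_i(y))$ satisfy*
$$\sum_i[-\pi_i]_+\le(1+4\kappa)\sum_i[\pi_i]_+ .\tag{2.1}$$
*A matrix $M$ is of class $P_*(\kappa)$ if $x\mapsto Mx$ is.*

The matrix classes are due to Kojima, Megiddo, Noma and Yoshise [8], and $\kappa=0$ is the monotone case. A matrix is sufficient if and only if it is of class $P_*(\kappa)$ for some $\kappa$ [12]. The reader may take this as the definition.

Sufficient matrices are $P_0$ matrices, that is, their principal minors are nonnegative. If $M$ is a $P_0$ matrix and $c>0$, then $M+cI$ is a $P$ matrix, that is, its principal minors are positive. Schur complements in a $P$ matrix are $P$ matrices, and every LCP with a $P$ matrix has exactly one solution [3].

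The next result is Robinson's theorem on polyhedral multifunctions, applied to $H_F^{-1}$.

**Theorem 2.2** [10] *If $F$ is affine and $X\ne\emptyset$, then there are $B_1,B_2>0$ such that*
$$\|H_F(x)\|\le B_1\ \Longrightarrow\ \mathrm{dist}\{x,X\}\le B_2\|H_F(x)\|.\tag{2.2}$$

We state the algorithm without a termination test.

**PPA**

**Step 0:** Choose $\{c_k\}\subset(0,1]$, $\{\varepsilon_k\}\subset[0,1]$ and $x^0\in\Re^n$. Set $k:=0$.

**Step 1:** With $F^k(x)=F(x)+c_k(x-x^k)$, find $x^{k+1}$ such that
$$\|H_{F^k}(x^{k+1})\|\le\varepsilon_k\min\{1,\|x^{k+1}-x^k\|\}.$$

**Step 2:** Set $k:=k+1$ and return to Step 1.

The setting of [13] is $c_k=\alpha^k$ and $\varepsilon_k=\beta^k$ with $0<\beta<\alpha<1$. We call the PPA exact if all $\varepsilon_k=0$. Step 1 can be carried out for every continuously differentiable $P_0$ function [7], and so for every continuously differentiable $P_*(\kappa)$ mapping.

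**Lemma 2.3** *Let $F$ be Lipschitz continuous with constant $L$. Put $r^{k+1}=H_{F^k}(x^{k+1})$ and $z^{k+1}=x^{k+1}-r^{k+1}$. Then there is $e^k$ with $\|e^k\|\le(L+1)\|r^{k+1}\|$ such that*
$$0\le z^{k+1}\perp F(z^{k+1})+c_k(z^{k+1}-x^k)-e^k\ge0 .\tag{2.3}$$

**Proof.** By the definition of the residual, $0\le z^{k+1}\perp F^k(x^{k+1})-r^{k+1}\ge0$. This is (2.3) with $e^k=F(z^{k+1})-F(x^{k+1})+(1-c_k)r^{k+1}$. □

## 3 A lower bound on the decay of the parameters

We first describe the idea. For a matrix $\begin{pmatrix}0&-B\\A&0\end{pmatrix}$, the PPA can act as an implicit discretization of a motion with constant drift in an orthant. The motion is reflected at the faces along the columns of $AB$, and $t_k$ plays the role of time. Bernard and El Kharroubi [1] discovered that oblique reflection in three dimensions can make such a motion spiral outward; see also [2, Section 3]. We use their mechanism with a different reflection matrix. Ours must come from a sufficient matrix, and the spiral must survive steps much longer than the elapsed time.

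**Theorem 3.1** *Let $\gamma\in(0,1]$. There are an integer $6\times6$ matrix $M$ of class $P_*((30/\gamma)^{12})$ and vectors $q,\hat x$ with the following properties. The LCP with $F(x)=Mx+q$ has a unique solution $x^*$, and $x^*>0$. If $\|x^0-\hat x\|\le1$ and*
$$c_kt_k\ge\gamma\qquad\forall k\ge0,\tag{3.1}$$
*then every sequence generated by the PPA satisfies*
$$\|x^k\|\ge t_k,\qquad\|H_F(x^k)\|\ge1,\qquad\min_ix_i^k\le1\qquad\forall k\ge0.\tag{3.2}$$
*In particular $\|x^k\|\to\infty$, and with either threshold (1.2) or (1.3) we have $P^k\ne P(x^*)$ for every $k$.*

Condition (3.1) holds with $\gamma=\alpha$ when $c_k=\alpha^k$. Since the data depend only on $\gamma$, the theorem also covers every adaptive rule with $c_0\ge\gamma$ and $c_{k+1}\ge\gamma c_k$.

We prove the theorem after three lemmas. Let
$$G=\lceil1+1/\gamma\rceil,\qquad b=100G^2,$$
so that $2\le G\le3/\gamma$. Indices of vectors in $\Re^3$ are taken modulo 3, and $S$ is the cyclic shift $(Sy)_i=y_{i-1}$. Define
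$$A=I-bS+b^2S^2=\begin{pmatrix}1&b^2&-b\\-b&1&b^2\\b^2&-b&1\end{pmatrix},\qquad M=\begin{pmatrix}0&-SA\\A&0\end{pmatrix}.$$
Since $S^3=I$, we have
$$A^{-1}=\frac{I+bS}{1+b^3}.\tag{3.3}$$

**Lemma 3.2** *The matrix $M$ is of class $P_*(b^6)$.*

**Proof.** Write an arbitrary $x\in\Re^6$ as $x=((I+bS)s,(I+bS)p)$. Put $\xi_i=p_{i-1}s_i$ and $\zeta_i=p_is_i$, so that
$$\xi_1\xi_2\xi_3=\zeta_1\zeta_2\zeta_3.\tag{3.4}$$
By (3.3), the six products $x_j(Mx)_j$, divided by $1+b^3$, are
$$f_i=-\xi_i-b\zeta_{i-1},\qquad g_i=\zeta_i+b\xi_i\qquad(i=1,2,3).$$
Let $\Sigma_+$ and $\Sigma_-$ be the sums of the positive parts and of the negative parts of these six numbers.

If all $\zeta_i>\Sigma_+$, then all $b\xi_i=g_i-\zeta_i<0$, which contradicts (3.4). So $\zeta_j\le\Sigma_+$ for some $j$. For every $i$ we also have
$$\zeta_i-b^2\zeta_{i-1}=bf_i+g_i\le b\Sigma_+.$$
Hence $\zeta_{j+1}\le(b+b^2)\Sigma_+$ and $\zeta_{j+2}\le(b+b^3+b^4)\Sigma_+$, and so $\sum_i\zeta_i\le2b^4\Sigma_+$. Therefore
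$$b\Sigma_+-\Sigma_-\ge\sum_i(bf_i+g_i)=-(b^2-1)\sum_i\zeta_i\ge-2b^6\Sigma_+ .$$
This gives $\Sigma_-\le3b^6\Sigma_+$, which implies (2.1). □

The reflection matrix is
$$R:=\frac{SA^2}{3b^2}=I-\mu S+\nu S^2,\qquad\mu=\frac{2b^3-1}{3b^2}\le\frac{2b}3,\qquad\nu=\frac{b^4-2b}{3b^2}\ge30G^2b .$$
Thus $(Ry)_i=y_i-\mu y_{i-1}+\nu y_{i+1}$. Its principal minors are $1$, $1+\mu\nu$ and $(\det A)^2/(3b^2)^3$, so $R$ is a $P$ matrix.

Let $\bar u=4A^{-1}\mathbf 1$ and $\bar y=R^{-1}\mathbf 1$. Both are positive multiples of $\mathbf 1$. Let $B_1,B_2$ be the constants of Theorem 2.2 for the mapping $x\mapsto M(x-(\bar u,\bar y))$. Fix $\Lambda$ so large that
$$\Lambda\ge4(\|M\|+2),\qquad\Lambda B_1\ge1,\qquad\Lambda\bar y_1>B_2+1,\tag{3.5}$$
and set $x^*=\Lambda(\bar u,\bar y)$ and $q=-Mx^*$.

We rescale time by $\theta_k=3b^2t_k$. Under (3.1),
$$h_k:=\theta_{k+1}-\theta_k=3b^2/c_k\ge24,\qquad\theta_{k+1}\le G\theta_k .\tag{3.6}$$
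Finally, let
$$s^0=(0,\,6Gb\,\theta_0,\,0)^T,\qquad\hat x=\Lambda(\bar u+A^{-1}s^0,\,0).$$

Consider a sequence $\{x^k\}$ as in Theorem 3.1. Put $z^0=\hat x$, and take $z^k$ from Lemma 2.3 for $k\ge1$. Then $\|x^k-z^k\|\le1$ for all $k$. Write
$$z^k=\Lambda(u^k,y^k),\qquad s^k=A(u^k-\bar u).$$

**Lemma 3.3** *For all $k\ge0$ we have*
$$y^k\ge0,\qquad\mathbf 1^Ty^k\le2,\qquad s^k\ge-3\cdot\mathbf 1,\qquad y^k_i>0\Rightarrow s_i^k\le3,\tag{3.7}$$
*and there is $\delta^k$ with $\|\delta^k\|_\infty\le1/4$ such that*
$$s^{k+1}=s^k+h_k(Ry^{k+1}-\mathbf 1+\delta^k).\tag{3.8}$$

**Proof.** Clearly (3.7) holds for $k=0$. Assume that it holds for $k$. Replace $x^k$ by $z^k$ in (2.3), absorb the difference into the error term, and divide by $\Lambda$. We find that $(u^{k+1},y^{k+1})$ solves
$$\begin{aligned}
0\le u&\perp SA(\bar y-y)+c_k(u-u^k)+w'\ge0,\\
0\le y&\perp A(u-\bar u)+c_k(y-y^k)+w''\ge0,
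\end{aligned}\tag{3.9}$$
where $\|(w',w'')\|\le(\|M\|+2)/\Lambda\le1/4$. With $w',w''$ fixed, (3.9) is an LCP with the $P$ matrix $M+c_kI$. It has only one solution, which we now construct.

Put $\delta^k=-Aw'/(3b^2)$. Then $\|\delta^k\|_\infty\le1/4$, because $1+b+b^2\le3b^2$. Since $h_kR+c_kI$ is a $P$ matrix, there are $y$ and $s$ with
$$s=s^k+h_k(Ry-\mathbf 1+\delta^k),\qquad0\le y\perp s+c_k(y-y^k)+w''\ge0 .\tag{3.10}$$
If $y_i>0$, then $s_i=c_k(y_i^k-y_i)-w_i''\le3$, and hence
$$(Ry)_i=1-\delta_i^k+\frac{s_i-s_i^k}{h_k}\le\frac54+\frac6{24}<2.$$

We deduce $\mathbf 1^Ty\le2$ by considering the support of $y\neq 0$. If it is $\{i\}$ or $\{i,i+1\}$, then $\mathbf 1^Ty\le y_i+\nu y_{i+1}=(Ry)_i<2$. If it is $\{1,2,3\}$, then $(1-\mu+\nu)\mathbf 1^Ty<6$, while $1-\mu+\nu\ge3$.

Now (3.10) gives $s\ge-3\cdot\mathbf 1$. By (3.3), the vector $u=\bar u+A^{-1}s=A^{-1}(s+4\cdot\mathbf 1)$ is positive. Multiplying the equation in (3.10) by $c_kA^{-1}$ yields
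$$SA(\bar y-y)+c_k(u-u^k)+w'=0.$$
Thus $(u,y)$ solves (3.9) and equals $(u^{k+1},y^{k+1})$. This proves (3.8), and also (3.7) for $k+1$. □

The next lemma shows that the spiral persists.

**Lemma 3.4** *For all $k\ge0$ we have $\max_js_j^k\ge b\,\theta_k$.*

**Proof.** Since $2\mu+5/4\le2b$, Lemma 3.3 gives
$$s_j^{l+1}-s_j^l\ge h_l(\nu y_{j+1}^{l+1}-2b)\qquad\forall j,l.\tag{3.11}$$
Call a pair $(m,i)$ a *corner* if
$$s_i^m\le3,\qquad s_{i+1}^m\ge6Gb\,\theta_m .$$
The pair $(0,1)$ is a corner. Given a corner $(m,i)$, let $m'$ be the first index after $m$ with $y_{i+1}^{m'}>0$, or $m'=\infty$ if there is none. Consider an integer $k$ with $m\le k\le m'$.

*Case 1: $\theta_k\le2G\theta_m$.* By (3.11),
$$s_{i+1}^k\ge6Gb\,\theta_m-2b\,\theta_k\ge b\,\theta_k>3 .$$
In particular $y^k_{i+1}=0$ by (3.7), so $k\ne m'$.

*Case 2: $\theta_k>2G\theta_m$.* By (3.6), $\theta_{k-1}\ge\theta_k/G>2\theta_m$, so $k-1>m$. For $m\le l\le k-2$ we have $y_{i+1}^{l+1}=0$, and (3.8) gives
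$$s_i^{l+1}-s_i^l\le h_l(y_i^{l+1}-3/4).$$
Sum these inequalities, and use $s_i^{k-1}-s_i^m\ge-6$ and $\theta_{k-1}-\theta_m\ge24$. We obtain
$$\sum_{l=m}^{k-2}h_ly_i^{l+1}\ge\frac34(\theta_{k-1}-\theta_m)-6\ge\frac{\theta_{k-1}-\theta_m}2\ge\frac{\theta_k}{4G}.$$
Summing (3.11) with $j=i-1$ over $m\le l\le k-1$ now gives
$$s_{i-1}^k\ge-3+\frac{\nu\theta_k}{4G}-2b(\theta_k-\theta_m)\ge\Big(\frac{15}2G-2\Big)b\,\theta_k\ge6Gb\,\theta_k .$$

The desired inequality holds in both cases. If $m'$ is finite, then $k=m'$ falls under Case 2, and $s_{i+1}^{m'}\le3$ by (3.7). As $i+2\equiv i-1$, the pair $(m',i+1)$ is again a corner. The lemma follows by induction. □

**Proof of Theorem 3.1.** Lemma 3.2 gives the stated class, since $b^6\le(30/\gamma)^{12}$. We have $x^*>0$ and $F(x^*)=0$. For any solution $x$, all products $(x_i-x_i^*)F_i(x)=-x_i^*F_i(x)$ are nonpositive, so they vanish by (2.1). Hence $F(x)=0$, and $x=x^*$ because $M$ is nonsingular.

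Fix $k$, and choose $j$ with $s_j^k\ge b\,\theta_k$. By (3.3) and (3.7),
$$u_j^k\ge\frac{s_j^k}{1+b^3}\ge2t_k .$$
Therefore $\|x^k\|\ge2\Lambda t_k-1\ge t_k$. Moreover $y_j^k=0$ by (3.7), so $x_{3+j}^k\le1$.

By homogeneity, (2.2) holds for $F$ with the constants $\Lambda B_1$ and $B_2$. If $\|H_F(x^k)\|<1$, we would get
$$\Lambda\bar y_1-1\le\|x^k-x^*\|\le B_2,$$
contrary to (3.5). This proves (3.2). Both thresholds are therefore at least 1, so $3+j\notin P^k$, whereas $P(x^*)$ contains all indices. □

## 4 Identification of degenerate indices

We now show that, for LCP, the obstruction in Theorem 3.1 is the only one. Part of the argument also applies to nonlinear problems.

**Assumption 4.1**

(i) $F$ is of class $P_*(\kappa)$ and Lipschitz continuous with constant $L$.

(ii) $X\ne\emptyset$ and the error bound (2.2) holds.

(iii) $c_k\to0$ and $\varepsilon_k/c_k\to0$.

Conditions (i) and (ii) hold for every solvable sufficient LCP. Put
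$$K=\frac{1+2\kappa}{\sqrt{1+4\kappa}},\qquad d_k=\mathrm{dist}\{x^k,X\},\qquad\Delta_k=\|x^{k+1}-x^k\|.$$

**Theorem 4.2** *Let Assumption 4.1 hold. Suppose that either*

*(a) $F$ is affine and (1.4) holds, or*

*(b) $\liminf_kc_k^{1/k}<1/K$.*

*Then every sequence generated by the PPA converges to a solution $x^*$, and $d_{k+1}=O(c_kd_k)$. With the threshold (1.2), the sets (1.1) equal $P(x^*)$, $N(x^*)$ and $C(x^*)$ for all large $k$. The same is true with the threshold (1.3) if $c_k\ge c_{k-1}c_{k-2}$ for all large $k$.*

The sequence $c_k=1/k!$ satisfies all the conditions on $\{c_k\}$, whatever the value of $\kappa$. The three lemmas below are stated under Assumption 4.1.

**Lemma 4.3** *There is $k_1$ such that, for all $k\ge k_1$,*
$$\|H_F(x^{k+1})\|\le2c_k\Delta_k,\tag{4.1}$$
*and, whenever $0\le\bar x\perp F(\bar x)-w\ge0$,*
$$\max\{\|x^{k+1}-\bar x\|,\Delta_k\}\le K\|x^k-\bar x\|+\frac{(K+1)\|w\|}{c_k}+\frac12\min\{1,\Delta_k\}.\tag{4.2}$$

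**Proof.** Choose $k_1$ such that $(K+1)(L+2)\varepsilon_k/c_k\le1/2$ for $k\ge k_1$. Then (4.1) follows from $\|H_F(x^{k+1})\|\le\|r^{k+1}\|+c_k\Delta_k$.

With the notation of Lemma 2.3, let
$$a=z^{k+1}-\bar x,\qquad a'=x^k-z^{k+1}+(e^k-w)/c_k.$$
The two complementarity relations imply
$$c_ka_ia_i'\ge a_i(F_i(z^{k+1})-F_i(\bar x))\qquad\forall i.$$
Let $\tau=1+4\kappa$. By (2.1), there is a diagonal matrix $D$ with diagonal entries in $\{1,\tau\}$ such that $a^TDa'\ge0$. Since $(D-I)(D-\tau I)=0$, the usual proof of the Kantorovich inequality gives
$$2\sqrt\tau\,\|Da\|\,\|a\|\le\|Da\|^2+\tau\|a\|^2=(1+\tau)\,a^TDa\le(1+\tau)\|Da\|\,\|a+a'\|.$$
Thus $\|a\|\le K\|a+a'\|$, and by symmetry $\|a'\|\le K\|a+a'\|$.

Now $a+a'=x^k-\bar x+(e^k-w)/c_k$. Hence the left side of (4.2) is at most
$$K\|x^k-\bar x\|+(K+1)\frac{\|w\|+\|e^k\|}{c_k}+\|r^{k+1}\|.$$
Lemma 2.3 and the choice of $k_1$ give (4.2). □

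Taking $w=0$ and a point $\bar x\in X$ nearest to $x^k$, we obtain for $k\ge k_1$
$$d_{k+1}\le Kd_k+1,\qquad\Delta_k\le2Kd_k,\qquad\|H_F(x^{k+1})\|\le4Kc_kd_k .\tag{4.3}$$
The first inequality allows exponential growth in $k$. For affine $F$, however, the iterates move at bounded speed with respect to the time $t_k$.

**Lemma 4.4** *If $F$ is affine, then $\{c_k\Delta_k\}$ is bounded, and hence $d_k=O(t_k)$.*

**Proof.** Let $F(x)=Mx+q$ and $X_0=\{x\mid0\le x\perp Mx\ge0\}$. By Theorem 2.2 and positive homogeneity, there is $B_0$ such that for all $x$
$$\mathrm{dist}\{x,X_0\}\le B_0\|\min\{x,Mx\}\|\le B_0(\|H_F(x)\|+\|q\|).$$
Apply (4.2) with $w=q$ and a point $\bar x\in X_0$ nearest to $x^k$. Together with (4.1), this gives for $k>k_1$
$$c_k\Delta_k\le2KB_0c_k\,(2c_{k-1}\Delta_{k-1}+\|q\|)+2(K+1)\|q\|.$$
Since $4KB_0c_k\le1/2$ for large $k$, the sequence $\{c_k\Delta_k\}$ is bounded. Finally, $d_k\le d_0+\sum_{j<k}\Delta_j=O(t_k)$. □

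The last lemma is a local argument. As in [13, Lemma 3.6], it bounds the distance to the limit by summing the remaining steps.

**Lemma 4.5** *If $\liminf_kc_kd_k=0$, then $\{x^k\}$ converges to some $x^*\in X$. With $B=4KB_2$, we have for all large $k$*
$$d_{k+1}\le Bc_kd_k,\qquad\|H_F(x^{k+1})\|\le Bc_k\|H_F(x^k)\|,\qquad\|x^k-x^*\|\le B\|H_F(x^k)\|.$$

**Proof.** Choose $m\ge k_1$ such that $4Kc_md_m\le B_1$ and $Bc_k\le1/2$ for all $k\ge m$. By (4.3), $\|H_F(x^{m+1})\|\le B_1$. Whenever $k>m$ and $\|H_F(x^k)\|\le B_1$, (2.2) and (4.3) give
$$\|H_F(x^{k+1})\|\le4Kc_kd_k\le Bc_k\|H_F(x^k)\|\le B_1.$$
So these inequalities hold for all $k>m$, and (2.2) yields $d_{k+1}\le Bc_kd_k\le d_k/2$. Consequently
$$\sum_{j\ge k}\Delta_j\le4Kd_k\le B\|H_F(x^k)\|,$$
which proves the convergence and the last inequality. □

**Proof of Theorem 4.2.** In case (a), Lemma 4.4 gives $\liminf_kc_kd_k=0$. In case (b) the same holds, because (4.3) gives $d_k=O(kK^k)$. Hence Lemma 4.5 applies.

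Let $\sigma_k\to0$ be any threshold with $\sigma_k\ge\sqrt{\|H_F(x^k)\|}$. For large $k$,
$$\max\{\|x^k-x^*\|,\|F(x^k)-F(x^*)\|\}\le\max\{1,L\}B\|H_F(x^k)\|\le\sigma_k.$$
Thus a component of $(x^k,F(x^k))$ with limit zero is eventually at most $\sigma_k$. A component with a positive limit eventually exceeds $\sigma_k$. So the sets (1.1) are eventually correct.

This covers the threshold (1.2). It also covers (1.3) under the stated condition, since then
$$\frac{\|H_F(x^k)\|}{c_k}\le B^2\,\frac{c_{k-1}c_{k-2}}{c_k}\,\|H_F(x^{k-2})\|\to0.\qquad\square$$

**Remark 4.6** Consider $c_k=\alpha^k$ and $\varepsilon_k=\beta^k$ with $\beta<\alpha$. By Theorem 4.2(b), the identification theorem of [13] extends to $P_*(\kappa)$ mappings if
$$\alpha<\frac{\sqrt{1+4\kappa}}{1+2\kappa}.$$
This is no restriction for $\kappa=0$, and the bound is of order $\kappa^{-1/2}$ for large $\kappa$. By Theorem 3.1, the extension is false if $30\kappa^{-1/12}\le\alpha<1$. So the largest safe ratio decays polynomially in $\kappa$. We have not determined the exponent, and we do not claim that (b) is necessary for nonlinear problems.

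## 5 An example with a $P_0$ matrix

In Section 3, identification fails because the iterates diverge. For $P_0$ matrices it can fail along a convergent sequence, although the error bound (2.2) holds. Consider
$$F(x)=100\,\big(1-x_2,\ \ x_4-x_3,\ \ x_1-1,\ \ x_6-x_1+1,\ \ x_5-x_2+1,\ \ x_5/8\big)^T.\tag{5.1}$$
The directed graph of its matrix has only the cycles $(5)$, $(1,2,3)$, $(1,2,4)$ and $(2,4,6,5)$. For each of them, the product of the entries times the sign of the permutation is positive. Hence the matrix is a $P_0$ matrix.

**Theorem 5.1** *Let $F$ be given by (5.1) and $x^0=(1,\frac{11}{10},0,0,0,1)^T$. For every $\{c_k\}\subset(0,1]$, the exact PPA converges to $x^*=(1,1,0,0,0,0)^T$, and $6\in C(x^*)$. With the threshold (1.2), $6\notin C^k$ for all large $k$. With $c_k=\alpha^k$ and the threshold (1.3), $6\notin C^k$ for infinitely many $k$.*

**Proof.** Write $x^k=(1+p,1+v,l,r,u,z)$ and $\lambda=100/c_k$, and mark the next iterate by $+$. If we drop the sign constraints on $x_1,x_2,x_6$, a step reads
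$$\begin{aligned}
p^+&=p+\lambda v^+,&v^+&=v+\lambda(l^+-r^+),\\
l^+&=[l-\lambda p^+]_+,&r^+&=[r-\lambda(z^+-p^+)]_+,\\
(1+\lambda)u^+&=[u+\lambda v^+]_+,&z^+&=z-\lambda u^+/8 .
\end{aligned}$$
This system has a solution, since eliminating the free variables leaves an LCP with a $P$ matrix. One may think of a ball at position $p$ that bounces between walls at $0$ and $z$, while the right wall slowly closes in.

*One step.* Let $\omega=\max\{|v|,l,r,u,-p,p-z\}$. Suppose that $0<z\le1$ and $\omega\le z/10$, as is true initially. Note that
$$0\le z-z^+\le(u+[p^+-p]_+)/8.\tag{5.2}$$
There are three cases.

- If $l^+>0$, then $p^+\le\omega/\lambda$, so $\lambda v^+\le2\omega$ and $z^+\ge z-3\omega/8$. This forces $r^+=0$, since otherwise $z^+\le2\omega/\lambda$. Hence $v<v^+\le2\omega/\lambda$ and $l^+\le2\omega/\lambda$.
- If $r^+>0$, then $l^+=0$ and $p^+-z^+\ge-\omega/\lambda$. When $v^+<0$, (5.2) gives $\lambda v^+=(p^+-z^+)+(z^+-z)+(z-p)\ge-2\omega$. Hence $-2\omega/\lambda\le v^+<v$ and $r^+\le2\omega/\lambda$.
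- If $l^+=r^+=0$, then $v^+=v$.

In all cases $-p^+\le l^+/\lambda$, $p^+-z^+\le r^+/\lambda$ and $u^+\le(u+\lambda|v^+|)/(1+\lambda)$. It follows that
$$\omega^+\le\min\{\omega,\ |v^+|+2\omega/\lambda\},\qquad vv^+\le0\ \Rightarrow\ \omega^+\le4\omega/\lambda=c_k\omega/25.\tag{5.3}$$
Both $p$ and $p^+$ lie in $[-\omega,z+\omega]$, so $\lambda|v^+|\le z+2\omega$. Now (5.2) and (5.3) give $z^+\ge z/2$ and $\omega^+\le z/50\le z^+/10$. Thus the hypotheses persist and the dropped constraints hold. The system therefore describes the PPA for all $k$.

*Convergence.* When $l$ changes from zero to a positive value we have $p^+<0$, and we speak of a left impact. When $r$ does so we have $p^+>z^+$, and we speak of a right impact.

Suppose that $r$ stays zero after a left impact. Then $v$ is nondecreasing. If $v$ stays nonpositive, then $p$ stays below a negative constant and $l\to\infty$. Otherwise $p\to\infty$. Both contradict the bounds above, so a right impact follows. Likewise, if $l$ stayed zero after a right impact, then either $r\to\infty$ or $p\to-\infty$, so a left impact follows. Since $v^0>0$, a first right impact occurs, and hence there are infinitely many impacts of each kind.

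We have $z-z^+\ge[p^+-p]_+/16$. So a left impact at $k$ and a later right impact at $k'$ give $z^k-z^{k'}\ge z^{k'}/16$. Therefore $z^k\to0$, $\omega^k\to0$ and $x^k\to x^*$. Since $F(x^*)=0$, we have $6\in C(x^*)$.

*Failure of the tests.* Because of the impacts, there are infinitely many indices $k_1<k_2<\cdots$ with $v^kv^{k+1}\le0$. Consider a stretch of iterations on which $v$ keeps a strict sign. There $p$ is monotone, and summing $\lambda u^+\le u-u^+ +[p^+-p]_+$ shows that $z$ loses at most $(z+3\omega)/8\le z/4$, in terms of the values at the start of the stretch. Together with $z^+\ge z/2$ and (5.3), this gives
$$z^k\ge3^{-j-1},\qquad\omega^k\le25^{-j}c_{k_j}\qquad(k_j<k\le k_{j+1}).$$
Each component of $H_F(x^k)$ has absolute value at most $100\,\omega^k$. Hence $\|H_F(x^k)\|/(x_6^k)^2\to0$, which proves the claim for (1.2). If $c_k=\alpha^k$, then also $\|H_F(x^k)\|/(c_k(x_6^k)^2)\to0$ along $k=k_j+1$, which proves the claim for (1.3). □

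## 6 Application

The hybrid algorithm of [13] accompanies the PPA with the problem
$$\begin{array}{ll}\min&\frac12\|x-x^k\|^2\\ \text{subject to}&F_i(x)=0\ \ (i\in P^k\cup C^k),\qquad x_i=0\ \ (i\in N^k\cup C^k).\end{array}\tag{6.1}$$
For LCP this amounts to a system of linear equations. We let the algorithm try (6.1) at every iteration and stop as soon as it yields a solution of the LCP. The following theorem is unchanged if, as in [13], (6.1) is tried only when the residual is below a fixed positive tolerance.

**Theorem 6.1** *Let $\{c_k\}\subset(0,1]$ and $\{\varepsilon_k\}\subset[0,1]$ be prescribed, with $c_k\to0$ and $\varepsilon_k/c_k\to0$. Let the sets (1.1) be formed with the threshold (1.2). Then each of the following statements is equivalent to (1.4).*

*(i) For every solvable sufficient LCP, every sequence generated by the PPA converges to a solution.*

*(ii) For every solvable sufficient LCP, every such sequence converges to a solution, and the sets (1.1) eventually equal the index sets of that solution.*

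*(iii) For every solvable sufficient LCP, every run of the hybrid algorithm terminates finitely.*

*If $c_k\ge c_{k-1}c_{k-2}$ for all large $k$, the same equivalences hold with the threshold (1.3).*

**Proof.** Suppose that (1.4) holds. Theorem 4.2 gives (i) and (ii). For (iii) we use the argument of [13, Theorem 5.1]. For large $k$, the limit $x^*$ is feasible for (6.1). So (6.1) has a solution $\tilde x^k$, and
$$\|\tilde x^k-x^*\|\le2\|x^k-x^*\|\to0.$$
Eventually $\tilde x_i^k>0$ for $i\in P(x^*)$ and $F_i(\tilde x^k)>0$ for $i\in N(x^*)$. Together with the constraints of (6.1), this shows that $\tilde x^k\in X$.

Suppose that (1.4) fails. Then (3.1) holds for some $\gamma\in(0,1]$, and the LCP of Theorem 3.1 violates (i) and (ii). By (3.2), the set $N^k\cup C^k$ is nonempty for every $k$ with either threshold. So every feasible point of (6.1) has a zero component. As the only solution of this LCP is positive, the hybrid algorithm never stops, and (iii) fails too. □
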